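# Short Proofs of Shen's Theorems on Bahadur Efficiency in General Parameter Spaces, with a Correction

Claude

*Autonomous unpublished manuscript*

*Abstract:* Shen (2001) gave moment and entropy conditions for an approximate sieve maximum likelihood estimate, based on i.i.d. observations, to be exponentially consistent and locally optimal in Bahadur's sense. We obtain both conclusions from Markov's inequality applied to upper brackets, with no Bernstein inequality and no division of the parameter space into shells. The optimality theorem needs a correction: consistency must be measured by Kullback-Leibler information, as the original proof tacitly assumes. Under Shen's local conditions, with the entropy taken on the scores and with the regularity along segments used in that proof, this consistency is necessary and sufficient for the conclusion. The maximization error may tend to zero at any rate.

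*Key words and phrases:* Bahadur efficiency, bracketing entropy, Kullback-Leibler information, large deviations, score function, sieve estimation.

## 1. Introduction

Suppose that $Y_1,Y_2,\ldots$ are independent copies of an observation $Y$ whose law $P_\theta$ has density $p(y;\theta)$ relative to a $\sigma$-finite measure $\mu$, where $\theta$ ranges over a metric space $(\Theta,d)$. Write $\ell(\eta,y)=\log p(y;\eta)$, $\mathbb P_nf=n^{-1}\sum_{i=1}^nf(Y_i)$ and $L_n(\eta)=\mathbb P_n\ell(\eta,\cdot)$. Given a sieve, that is, a sequence of parameter sets $\Theta_n$, and nonnegative numbers $a_n\to0$, an approximate sieve maximum likelihood estimate (MLE) is any estimate satisfying

$$\hat\theta_n\in\Theta_n,\qquad L_n(\hat\theta_n)\ge L_n(\eta)-a_n\quad\text{for all }\eta\in\Theta_n.\tag{1.1}$$

The accuracy of estimation is limited by the Kullback-Leibler information $K(\eta,\theta)=E_\eta[\ell(\eta,Y)-\ell(\theta,Y)]$. For a map $g$ from $\Theta$ into a space with metric $D$, put $b(\varepsilon,\theta)=\inf\{K(\eta,\theta):D(g(\eta),g(\theta))>\varepsilon\}$. Bahadur, Gupta and Zabell (1980) showed that every consistent estimate $T_n$ of $g$ obeys

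$$\liminf_{n\to\infty}\frac1n\log P_\theta\big(D(T_n,g(\theta))>\varepsilon\big)\ge-b(\varepsilon,\theta).\tag{1.2}$$

Bahadur (1983) observed that the single condition

$$\limsup_{t\to0+}\limsup_{n\to\infty}\frac1{nt}\log P_\theta\big(K(\hat\theta_n,\theta)\ge t\big)\le-1\tag{1.3}$$

makes $g(\hat\theta_n)$ attain (1.2) to first order as $\varepsilon\to0$, for every $g$ such that $b(\varepsilon,\theta)$ is positive and tends to zero. An estimate satisfying (1.3) at every $\theta$ is said to *generate locally optimal estimates*.

Local optimality of the MLE in finite dimensions is due to Bahadur (1960, 1967); see also Fu (1973), Kester and Kallenberg (1986) and Arcones (2006). Shen (2001) treated general parameter spaces. Theorem 2 of that paper concerns LD-consistency, meaning exponential decay of $P_\theta(d(\hat\theta_n,\theta)>\varepsilon)$ for every $\varepsilon>0$, and Theorem 4 concerns (1.3). The proofs rest on a Bernstein-type inequality with a sharp constant and two uniform versions of it. To reach (1.3), the parameter set is cut into thin shells, the centered scores are bounded on each shell, and the bounds are summed. We know of no other proof in this generality.

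These steps can be avoided by leaving the score uncentered. Let $S_\eta$ be the score at $\eta$ in the direction pointing away from $\theta$, and write $K=K(\eta,\theta)$. Up to small errors, Shen's conditions say that $E_\theta S_\eta\le-2K$ and $E_\theta S_\eta^2\le2K$. Up to errors of the same kind, therefore,

$$E_\theta e^{S_\eta}\le1-2K+K=1-K.\tag{1.4}$$

Markov's inequality now gives the sharp exponent $K$. Since it is applied with the same multiplier for every $\eta$, one union bound over brackets covers all values of $K$ together. The same union bound proves LD-consistency.

We also repair two points. First, Shen's Theorem 4 is false as printed, because its proof needs consistency in $K$ and not just in $d$. We use the former, which is also necessary. Second, when $a_n>0$, the original proof needs $K$ to change little over short segments, uniformly in $n$ and in the sample. It asserts this on the basis of continuity alone. We deduce it from (1.4) in Lemma 3, which is not needed for exact maximizers.

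The passage from likelihoods to scores by the mean value theorem is Shen's. Exponential bounds for scores go back to Bahadur (1960), and finite families of upper envelopes to Wald (1949). Zhang (2006) combines upper brackets with exponential moments of log-likelihood ratios, and Lemma 1 is an argument of that familiar type. Golubev and Spokoiny (2009) also use uncentered exponential moments. Their Example 1.2 shows that the log-likelihood ratio yields only the exponent $K/4$ in the Gaussian case, which explains why the score is needed.

Sections 2 and 3 state the theorems on consistency and optimality. Section 4 gives two counterexamples that account for our reading of the hypotheses. Section 5 contains the proofs, which use no result of Shen (2001).

## 2. Large Deviation Consistency

Fix $\theta$ and write $P=P_\theta$, $E=E_\theta$ and $K(\eta)=K(\eta,\theta)$. Constants may depend on $\theta$, and probabilities of nonmeasurable events are outer probabilities. Random variables in the conditions are functions of $Y$. Pointwise requirements on functions of $y$ are imposed on one fixed set $\mathcal Y_0\subset\{y:p(y;\theta)>0\}$ with $P(\mathcal Y_0)=1$.

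A bracket of size $u$ is a set $\{f:f^L\le f\le f^U\}$ with $E(f^U-f^L)^2\le u^2$. We say that classes $\mathcal F_n$ have *entropy $o(n)$* if, for each $u>0$, $\mathcal F_n$ can be covered by $e^{o(n)}$ brackets of size $u$.

Let $\pi_n\eta\in\Theta_n$ denote the sieve approximation of $\eta\in\Theta$. Given $\varepsilon>0$, choose a point $\theta_\varepsilon$ within distance $\varepsilon$ of $\theta$, and put $f_\eta=\ell(\eta,\cdot)-\ell(\theta_\varepsilon,\cdot)$. Shen's global conditions are as follows. In the first we make explicit the uniformity in $n$ used in the original proof.

**Condition B1)** There is $m>0$ such that $Ef_\eta\le-m$ for all large $n$ and all $\eta\in\Theta_n$ with $d(\eta,\theta)\ge\varepsilon$.

**Condition B2)** There are $Z$ and $t_0>0$ such that $Ee^{t_0Z}<\infty$ and $|f_\eta|\le Z$ for all $n$ and $\eta\in\Theta_n$.

**Condition B3)** The classes $\{f_\eta:\eta\in\Theta_n\}$ have entropy $o(n)$.

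**Condition B4)** For some $\alpha>0$, $E[p(Y;\theta_\varepsilon)/p(Y;\pi_n\theta_\varepsilon)]^\alpha\to1$.

**Theorem 1.** (Shen (2001), Theorem 2) *If* B1)–B4) *hold for a given $\varepsilon>0$, then there are $c>0$ and $\rho\in(0,1)$ such that, for $\hat\theta_n$ as in* (1.1) *and all large $n$,*

$$P\big(d(\hat\theta_n,\theta)\ge\varepsilon\big)\le P\Big(\sup_{\eta\in\Theta_n:\,d(\eta,\theta)\ge\varepsilon}[L_n(\eta)-L_n(\pi_n\theta_\varepsilon)]\ge-c\Big)\le\rho^n.\tag{2.1}$$

The same $\theta_\varepsilon$, $c$ and $\rho$ serve for every larger radius. Hence $\hat\theta_n$ is LD-consistent at $\theta$ if the conditions hold for arbitrarily small $\varepsilon$.

## 3. Local Conditions and Local Optimality

Let the parameters now lie in a linear space, and fix $\varepsilon_0>0$. Let $\Theta_n^0$ consist of those points $\eta$ of $\{\eta\in\Theta_n:K(\eta)\le\varepsilon_0\}$ that are interior, in the sense that $\eta+h\xi\in\Theta_n$ for small $|h|$ whenever $\xi$ is a difference of two points of that set. Along such lines, $\ell(\eta+h\xi,y)$ is assumed to be continuously differentiable for small $|h|$. Define the score at $\eta\in\Theta_n^0$, and the path from any $\eta\in\Theta_n$ toward $\pi_n\theta$, by

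$$S_\eta(y)=\frac{d}{dh}\ell\big(\eta+h(\eta-\pi_n\theta),y\big)\Big|_{h=0},\qquad \eta_s=\pi_n\theta+e^{-s}(\eta-\pi_n\theta),\quad s\ge0.$$

In Shen's notation, $S_\eta(y)=\ell'[\eta;\eta-\pi_n\theta;y]$. Whenever $\eta_s\in\Theta_n^0$, the chain rule gives

$$\frac{d}{ds}\ell(\eta_s,y)=-S_{\eta_s}(y).\tag{3.1}$$

The following conditions are required for large $n$. Condition D0) collects the standing assumptions of the original proof. In D1)–D3), $0<\varepsilon<\varepsilon'\le\varepsilon_0$ and $\eta\in\Theta_n^0$ are arbitrary, $h_1(\varepsilon')$ and $h_2(\varepsilon')$ tend to zero with $\varepsilon'$, and $b_n(\varepsilon'),c_n(\varepsilon')\to0$ as $n\to\infty$ for fixed $\varepsilon'$.

**Condition D0)** $K(\pi_n\theta)\to0$. If $\eta\in\Theta_n$ and $K(\eta)<\varepsilon_0$, then $\eta_s\in\Theta_n$ for $s\ge0$ and $K(\eta_s)$ is continuous in $s$. Moreover, $\ell(\eta_s,y)$ is continuous at $s=0$, and $\eta_s\in\Theta_n^0$ whenever $s>0$ and $K(\eta_s)<\varepsilon_0$.

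**Condition D1)** If $K(\eta)\ge\varepsilon$, then $-ES_\eta\ge2\varepsilon(1-h_1(\varepsilon'))-b_n(\varepsilon')$.

**Condition D2)** If $K(\eta)\le\varepsilon$, then $ES_\eta^2\le2\varepsilon(1+h_2(\varepsilon'))+c_n(\varepsilon')$.

**Condition D3)** There are fixed independent random variables $X$ and $W\ge0$, and positive constants $t_0,h_3,h_4,\beta$, with $Ee^{t_0W}<\infty$ and the following property. If $K(\eta)\le\varepsilon$, then for some function $\Delta_\eta$,

$$|S_\eta|\le|\Delta_\eta(X)|W,\qquad\|\Delta_\eta\|_{\sup}\le h_3\varepsilon^{\beta/2},\qquad E\Delta_\eta^2(X)\le h_4\varepsilon.$$

**Condition D4)** The classes $\{S_\eta:\eta\in\Theta_n^0\}$ have entropy $o(n)$.

**Theorem 2.** (Shen (2001), Theorem 4, corrected) *Assume* D0)–D4) *at $\theta$, and let $\hat\theta_n$ satisfy* (1.1). *Then* (1.3) *holds if and only if*

$$\limsup_{n\to\infty}\frac1n\log P\big(K(\hat\theta_n)\ge\varepsilon\big)<0\quad\text{for every }\varepsilon>0.\tag{3.2}$$

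*In particular, an LD-consistent $\hat\theta_n$ generates locally optimal estimates if, at every $\theta$, conditions* D0)–D4) *hold and $K(\eta,\theta)\to0$ as $d(\eta,\theta)\to0$.*

**Remarks**

1. Shen assumes LD-consistency together with condition (2.2) of that paper, which says that $K(\eta_j)\to0$ implies $d(\eta_j,\theta)\to0$. The proof there invokes our (3.2), just after its display (5.4), and this calls for the reverse implication. Example 1 shows that the printed hypothesis is insufficient. Since (3.2) is necessary, the correction excludes no case in which the conclusion holds.

2. The last sentence of D0) is used in Shen's proof when the mean value theorem is applied and the intermediate point is taken to lie in $\Theta_n^0$. The class in D4) is printed there as a set of parameters. Since brackets consist of functions of $y$, we read it as the corresponding set of scores, in parallel with B3). Shen's Lemma 3 places brackets on the envelopes $\Delta_\eta$ instead. Example 2 shows that brackets for the envelopes do not suffice, and that the requirement $\eta_s\in\Theta_n^0$ cannot be omitted.

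3. As in Shen's Remark 4, the sieve need not be contained in $\Theta$, provided that its points index probability densities. Our proofs cover this case, and Example 2 belongs to it.

## 4. Examples

In both examples $\varepsilon_0=1/2$ and $X$ is constant.

**Example 1. Consistency in the metric is not enough.** Let $\Theta_n=\Theta=\mathbb R^2$ with the Euclidean metric, and let $\pi_n\theta=\theta$. Under $\theta=(\tau,\lambda)$, let $Y=(U,Z)$ have independent components, with $U\sim N(\tau,1)$ and $Z$ uniform on $[\lambda,\lambda+1]$. For $\eta=(\tau+\delta,\lambda')$, we have $K(\eta)=\delta^2/2$ if $\lambda'=\lambda$, and $K(\eta)=\infty$ otherwise. So Shen's (2.2) holds.

The local conditions involve only points with $\lambda'=\lambda$ and $|\delta|\le1$. There $S_\eta=\delta(U-\tau-\delta)$, and

$$-ES_\eta=\delta^2,\qquad ES_\eta^2=\delta^2(1+\delta^2),\qquad|S_\eta|\le|\delta|(1+|U-\tau|).$$

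The score is also Lipschitz in $\delta$, with square-integrable constant $2+|U-\tau|$. Thus D0)–D4) hold at every $\theta$. The exact MLE $(\bar U,\min_iZ_i)$ is LD-consistent. But $\min_iZ_i>\lambda$ almost surely, so $K(\hat\theta_n)=\infty$ almost surely and (1.3) fails.

**Example 2. The conditions must control the scores along the paths.** Let $Y=(U,Z)\sim N((\theta,0),I_2)$ with $\theta\in\mathbb R$. Consider triples $(\tau,\lambda,f)$, where $f:\mathbb R^2\to\mathbb R$ has finite support, with norm $|\tau|+|\lambda|+\|f\|_{\sup}$. Identify $\theta$ with $(\theta,0,0)$. Let $\Theta_n$ consist of the triples with $\lambda=1/n$, and put $\pi_n\theta=(\theta,1/n,0)$. With $\phi$ the standard normal density, define for $\eta\in\Theta_n$

$$\ell(\eta,Y)=\log[\phi(U-\tau)\phi(Z-1/n)]+\tfrac14\psi_n(f(Y))(U+Z-\tau)^2,$$

where $\psi_n(x)=\sin\{n^{-1}\log(1+e^{2n}x^2)\}$. The last term vanishes off a finite set, so $e^\ell$ is a probability density.

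With $\delta=\tau-\theta$, we have $2K(\eta)=\delta^2+n^{-2}$, and $S_\eta=\delta(U-\tau)$ almost surely. Hence D0)–D2) hold. Because $|x\psi_n'(x)|\le2/n$, differentiation gives $|S_\eta(y)|\le CK(\eta)^{1/2}(1+|y|^2)$ for every $y$ when $K(\eta)\le\varepsilon_0$. So D3) holds with the constant functions $\Delta_\eta=K(\eta)^{1/2}$, whose bracketing numbers are bounded in $n$.

Now $\psi_n$ attains its maximum value $1$ at $x_n=e^{-n}(e^{n\pi/2}-1)^{1/2}$, and $x_n\to0$. An exact MLE is obtained by taking $f=x_n$ on the sample, $f=0$ elsewhere, and $\hat\tau=\bar U-\bar Z\sim N(\theta,2/n)$. It is LD-consistent and satisfies (3.2). However, $P(K(\hat\theta_n)\ge t)=e^{-nt/2+o(n)}$, so (1.3) fails. The example also shows why the exceptional null set of a bracket must not depend on the function being bracketed.

Finally, restrict the sieve to $f\ge0$. The same estimate is still an MLE. Now $\Theta_n^0$ is empty, because $f$ cannot be decreased at a point outside its support. Conditions D1)–D4) are then vacuous, and all of D0) holds except the requirement $\eta_s\in\Theta_n^0$.

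## 5. Proofs

The first lemma is the only maximal inequality that we need.

**Lemma 1.** *Let $\mathcal F_n$ be classes of measurable functions with entropy $o(n)$, and let $V$ satisfy $Ee^{2V}<\infty$. Suppose that $f\le V$ and $Ee^f\le1-\kappa$ for all large $n$ and all $f\in\mathcal F_n$. Then, for every $c>0$,*

$$\limsup_{n\to\infty}\frac1n\log P\Big(\sup_{f\in\mathcal F_n}\mathbb P_nf\ge-c\Big)\le c-\kappa.$$

**Proof.** Cover $\mathcal F_n$ by $e^{o(n)}$ brackets of size $u$, each meeting $\mathcal F_n$. For each bracket put $g=\min(f^U,V)$. If $f\in\mathcal F_n$ lies in that bracket, then $f\le g$ and $e^g-e^f\le e^V(f^U-f^L)$. The Cauchy-Schwarz inequality gives $Ee^g\le1-\kappa+Cu$, with $C=(Ee^{2V})^{1/2}$. By Markov's inequality,

$$P(\mathbb P_ng\ge-c)\le e^{nc}(Ee^g)^n\le e^{n(c-\kappa+Cu)}.$$

Sum over the brackets, let $n\to\infty$, and then let $u\to0$. ∎

The second lemma is the precise form of (1.4).

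**Lemma 2.** *Assume* D1)–D3), *let $0<\gamma<1/8$, and put $V=t_0W/2$. There are $\varepsilon'\in(0,\varepsilon_0]$ and $r_n\to0$ such that every $\eta$ in $\mathcal N_n=\{\eta\in\Theta_n^0:0<K(\eta)<\varepsilon'\}$ satisfies*

$$|S_\eta|\le\gamma V,\qquad Ee^{S_\eta}\le1-(1-\gamma)K(\eta)+r_n.\tag{5.1}$$

**Proof.** Apply D1)–D3) with $\varepsilon=K(\eta)$, and put $\delta=h_3(\varepsilon')^{\beta/2}$. For small $\varepsilon'$ we have $|S_\eta|\le\delta W\le\gamma V$. By independence, $E|S_\eta|^3e^{|S_\eta|}\le C\delta K(\eta)$, where $C=h_4E(W^3e^V)<\infty$. Since $e^x\le1+x+x^2/2+|x|^3e^{|x|}$,

$$Ee^{S_\eta}\le1-\big[1-2h_1(\varepsilon')-h_2(\varepsilon')-C\delta\big]K(\eta)+b_n(\varepsilon')+\tfrac12c_n(\varepsilon').$$

Choose $\varepsilon'$ so small that the factor in square brackets is at least $1-\gamma$. ∎

If $\sigma$ in the next lemma were allowed to depend on $n$ and $\eta$, the lemma would just express the continuity in D0). That version is enough when $a_n=0$.

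**Lemma 3.** *In the setting of Lemma 2, assume also* D0), *and let $0<t<\varepsilon'/2$. There is $\sigma>0$ such that, for all large $n$ and all $\eta\in\Theta_n$ with $t\le K(\eta)\le\varepsilon'/2$,*

$$|K(\eta_s)-K(\eta)|<7\gamma K(\eta)\quad\text{for }0\le s\le\sigma.\tag{5.2}$$

**Proof.** Young's inequality $xz\le x\log x-x+e^z$, applied with $x=dP_\zeta/dP$, gives

$$E_\zeta f\le K(\zeta)+Ee^f-1\tag{5.3}$$

whenever the right side is finite. This is a form of the entropy inequality of Donsker and Varadhan (1975). Put $V_\sigma=V\min(1,\sigma V)$. By dominated convergence, we can choose $\sigma>0$ with $Ee^{V_\sigma}-1\le t/4$. Let $n$ be so large that $r_n<\gamma t/2$.

Write $p_u,E_u,S_u,K_u$ for the density, expectation, score and value of $K$ at $\eta_u$. Suppose that (5.2) fails, and let $s\in(0,\sigma]$ be the first point with $|K_s-K_0|=7\gamma K_0$. For $0<u\le s$ we have $0<K_u<2K_0\le\varepsilon'$, so $\eta_u\in\mathcal N_n$ and (5.1) applies. Also $P_{\eta_u}\ll P$, so all integrals may be taken over $\mathcal Y_0$.

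By (5.3), $E_u|S_u|\le E_uV\le\varepsilon'+Ee^V$. Hence (3.1) and Fubini's theorem give $\int_a^bE_uS_u\,du=\int(p_a-p_b)\,d\mu=0$ for $0<a<b\le s$. Thus $E_uS_u=0$ for almost every $u\in(0,s]$.

Take such a $u$ and any $v\in(0,s]$. By (3.1) and (5.1), $|\log p_u-\log p_v|\le\sigma V$, and so $|p_u-p_v|\le\min(1,\sigma V)(p_u+p_v)$. Using this bound, and then (5.3) and (5.1), we obtain

$$\begin{aligned}0=E_uS_u&\le E_vS_u+\gamma(E_uV_\sigma+E_vV_\sigma)\\&\le K_v-(1-\gamma)K_u+r_n+\gamma(K_u+K_v+t/2).\end{aligned}$$

Therefore $K_u-K_v\le6\gamma K_0+r_n+\gamma t/2$. By continuity, this holds for all $u,v\in[0,s]$. The right side is less than $7\gamma K_0$, which contradicts $|K_s-K_0|=7\gamma K_0$. ∎

**Proof of Theorem 1.** Put $c=m/8$. The first inequality in (2.1) follows from (1.1) once $a_n\le c$. Let $\eta$ range over the set in (2.1). By B1), B2) and $e^x\le1+x+x^2e^{|x|}$, a sufficiently small fixed $\lambda\in(0,t_0/2]$ satisfies

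$$Ee^{\lambda f_\eta}\le1-\lambda m+\lambda^2E(Z^2e^{t_0Z/2})\le1-\lambda m/2.$$

By B3), Lemma 1 applies to the functions $\lambda f_\eta$, with $V=t_0Z/2$. It gives

$$P\Big(\sup_\eta\mathbb P_nf_\eta\ge-2c\Big)\le e^{-n\lambda m/4+o(n)}.$$

By Markov's inequality and B4),

$$P\big(L_n(\theta_\varepsilon)-L_n(\pi_n\theta_\varepsilon)\ge c\big)\le e^{-n\alpha c+o(n)}.$$

The middle event in (2.1) is contained in the union of these two events. ∎

**Proof of Theorem 2.** If (1.3) holds, then (3.2) holds for all small $\varepsilon$, and hence for all $\varepsilon$.

Conversely, assume (3.2). Fix $\gamma\in(0,1/8)$, take $\varepsilon'$ from Lemma 2, let $0<t<\varepsilon'/2$, and take $\sigma$ from Lemma 3. Put

$$\mathcal F_n=\{S_\zeta:\zeta\in\mathcal N_n,\ K(\zeta)\ge(1-7\gamma)t\}.$$

Since $(1-\gamma)(1-7\gamma)>1-8\gamma$, it follows from (5.1) and D4) that these classes satisfy the hypotheses of Lemma 1 with $\kappa=(1-8\gamma)t$.

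Let $n$ be large, and suppose that $\eta=\hat\theta_n$ satisfies $t\le K(\eta)\le\varepsilon'/2$. By (5.2) and D0), $\eta_s\in\mathcal N_n$ and $S_{\eta_s}\in\mathcal F_n$ for $0<s\le\sigma$. By (1.1), (3.1) and the mean value theorem, there is $s\in(0,\sigma)$ with

$$-a_n\le L_n(\eta)-L_n(\eta_\sigma)=\sigma\,\mathbb P_nS_{\eta_s}.$$

Consequently,

$$P\big(K(\hat\theta_n)\ge t\big)\le P\Big(\sup_{f\in\mathcal F_n}\mathbb P_nf\ge-a_n/\sigma\Big)+P\big(K(\hat\theta_n)\ge\varepsilon'/2\big).$$

Because $a_n/\sigma\to0$, Lemma 1 bounds the first term on the right by $e^{-(1-8\gamma)nt+o(n)}$. By (3.2), the second is at most $e^{-qn}$ for large $n$, where $q>0$ does not depend on $t$. Thus, for $0<t<\min(q,\varepsilon'/2)$,

$$\limsup_{n\to\infty}\frac1{nt}\log P\big(K(\hat\theta_n)\ge t\big)\le-(1-8\gamma).$$

Letting $t\to0$ and then $\gamma\to0$ proves (1.3).

For the last assertion, each set $\{\eta:K(\eta)<\varepsilon\}$ contains a $d$-ball about $\theta$, so LD-consistency implies (3.2). ∎
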